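# A Short Proof of Hardness and Approximability for Markov Decision Processes with Bounded Unobservability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider maximizing the probability of reaching a target within a given number of steps, in a Markov decision process where at most $m$ states share an observation. This problem is known to be NP-hard for $m=3$, and to admit polytime approximation with additive error for every fixed $m$. We give short elementary proofs of both facts in stronger form. Hardness holds for $m=2$, and the error can be made relative.

## 1 Introduction

### 1.1

A partially observed Markov decision process can be viewed as a graph with colored vertices, on which the controller sees only the colors. The largest number of vertices of one color is the *multiplicity* of the coloring. For a finite horizon, optimization is polynomial at multiplicity 1 and PSPACE-hard without a bound on the multiplicity [PT87].

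The paper of Beauquier, Burago, de Rougemont and Slissenko [BBdRS05] ends with a two-part result on the intermediate case, which goes back to [BdRS96]. Constructing an optimal policy is NP-hard at multiplicity 3 (their Theorem 10), while every fixed multiplicity allows polytime approximation with additive error (their Theorem 11). We take this pair as the main theorem of that paper and prove both parts.

The original hardness proof encodes the Partition Problem by rotations along a logarithmic spiral. It then needs a tangent functional, a Taylor estimate and a perturbation argument to make the probabilities rational. The closest later work we know is that of Raskin and Sankur [RS14, Theorem 23]. They prove NP-hardness of a related problem, in which a policy must meet a separate threshold in each of two possible environments. They start from Product Partition, whose hardness is a separate theorem [NBCK10]. Our graph is a two-environment chain of their kind, so we claim no priority for the observation that one hidden bit suffices. However, we reduce from ordinary Partition, and the whole analysis is one application of inclusion–exclusion. The device of taking small probabilities, so that a second-order term encodes Partition, was used for pricing problems in [CDPSY14]. The quadratic form that appears is the one in Karp's reduction of Partition to Max Cut [Kar72].

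The original approximation proof works with conditional distributions. It establishes a Lipschitz property of the optimal value, triangulates a simplex and interpolates. It then bounds the error twice, once for the value and once for the policy. Grids of conditional distributions are also used in [Lov91] and [EKM05]. We leave the distributions unnormalized and round them down to floating-point numbers. A single coordinatewise inequality then controls the error of all policies at once. Rounding the states of a dynamic program is a classical idea, see [IK75], [Woe00]. For uncontrolled hidden Markov models, the relative accuracy of floating-point computation was exploited in [Kie18].

### 1.2

Section 2 fixes the model. Section 3 states the two theorems, notes a consequence for the Max Word Problem, and gives the proofs. The only complexity result we use is the NP-completeness of Partition.

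## 2 Main Notions

### 2.1 Graphs and Policies.

We use the terminology of [BBdRS05]. An *MDP-graph* is a tuple $G=(V,A,C,clr,\rho,s)$, where

- $V$, $A$ and $C$ are finite sets of *vertices*, *actions* and *colors*;
- $clr:V\to C$ is the *coloring*;
- $\rho(uv,a)$ is the probability that action $a$ leads from $u$ to $v$, so $\sum_v\rho(uv,a)=1$;
- $s$ is an initial distribution on $V$, possibly concentrated at one vertex.

The probabilities are rational numbers written in binary. The graph has *multiplicity* $m$ if $|clr^{-1}(c)|\le m$ for all $c\in C$.

A *policy* is a function $\sigma:C^+\to A$. After visiting $v_0,\dots,v_j$ it takes the action $\sigma(clr(v_0)\dots clr(v_j))$.

### 2.2 Reliability and Universal Strategies.

Given a target set $T\subseteq V$ and a horizon $k$, the *reliability* $R_k(\sigma)$ is the probability that at least one of $v_0,\dots,v_k$ lies in $T$. The horizon is written in unary. This is also the convention of the algorithm in [BBdRS05], which stores tables for every step.

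A *universal strategy* is an algorithm that receives $(G,T,k)$ and a word $W\in C^+$, and returns an action. It thus defines a policy for each $(G,T,k)$. It is *optimal* for a class of graphs if this policy maximizes $R_k$ whenever $G$ is in the class.

## 3 Bounded Unobservability

### 3.1 Complexity of Exact and Approximate Optimization.

**Theorem 1** *Every optimal universal strategy for MDP-graphs of multiplicity 2 is NP-hard with respect to polytime Turing reducibility. For these graphs it is also NP-hard to recognize whether some policy has reliability at least a given rational number.*

A graph of multiplicity 2 also has multiplicity 3, so this contains Theorem 10 of [BBdRS05] and its decision version. The case of multiplicity 2 was left open there.

**Theorem 2** *Fix $m$. There is a universal strategy with an additional rational input $\varepsilon\in(0,1)$ that, on MDP-graphs of multiplicity $m$, runs in time polynomial in the size of $G$, in $k$ and in $1/\varepsilon$, and defines a policy $\sigma^*$ with*
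$$R_k(\sigma^*)\ge(1-\varepsilon)R_k(\sigma)\quad\text{for every policy }\sigma .$$

Since $R_k(\sigma)\le1$, the additive error is at most $\varepsilon$, which gives Theorem 11 of [BBdRS05]. Our tables are larger than the grids used there, and we claim no gain in running time.

### 3.2 A Consequence for the Max Word Problem.

In this problem one is given row-stochastic $m\times m$ matrices $P_1,\dots,P_n$, a positive row vector $u$, a positive column vector $w$, and $k$ in unary. The aim is to maximize $uP_{i_1}\cdots P_{i_k}w$.

The reduction to MDP-graphs from [BBdRS05] is as follows. Scale $u$ to a distribution and $w$ to have entries at most 1. Take $k+1$ layers of $m$ vertices, each layer with its own color, and start in the first layer with distribution $u$. Action $i$ moves to the next layer according to $P_i$. Vertex $\beta$ of the last layer leads to the target with probability $w_\beta$, and otherwise to a trap. Then $R_{k+1}$ is the product to be maximized. Hence, for fixed $m$, Theorem 2 gives a fully polynomial approximation scheme with relative error, where [BBdRS05] obtains additive error.

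### 3.3 Proof of Theorem 2.

**Reliability as a sum.** We use row vectors indexed by $V$, and write $x(U)=\sum_{v\in U}x(v)$. Let $s_c$ be $s$ with the coordinates outside color $c$ set to zero. Define nonnegative matrices
$$M_{a,c}(u,v)=\begin{cases}\rho(uv,a)&\text{if }u\notin T\text{ and }clr(v)=c,\\0&\text{otherwise.}\end{cases}$$
For a policy $\sigma$ put
$$x_c=s_c,\qquad x_{Wc}=x_WM_{\sigma(W),c}. \tag{1}$$
Thus $x_W(v)$ is the probability of observing $W$ and being at $v$ at its end, with no earlier visit to $T$. Summing over the first visit to $T$ gives
$$R_k(\sigma)=\sum_{1\le|W|\le k+1}x_W(T).$$

**Rounding.** Let $N=\lceil (k+1)/\varepsilon\rceil$. For $2^e\le r<2^{e+1}$, $e\in\mathbb Z$, let $\langle r\rangle$ be the largest integer multiple of $2^e/N$ not exceeding $r$. Then
$$(1-1/N)\,r\le\langle r\rangle\le r\qquad\text{and}\qquad\langle r\rangle\ge2^e. \tag{2}$$
Put $\langle0\rangle=0$, and round vectors coordinatewise. Now repeat (1) with rounding:
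$$y_c=\langle s_c\rangle,\qquad y_{Wc}=\langle y_WM_{\sigma(W),c}\rangle,\qquad \tilde R(\sigma)=\sum_{1\le|W|\le k+1}y_W(T). \tag{3}$$

**Claim 1** *For every policy, $(1-\varepsilon)R_k(\sigma)\le\tilde R(\sigma)\le R_k(\sigma)$.*

**Proof.** The matrices are nonnegative, so (2) and induction on $|W|$ give, coordinatewise,
$$(1-1/N)^{|W|}\,x_W\le y_W\le x_W .$$
Sum over $T$ and $W$, and use $(1-1/N)^{k+1}\ge1-(k+1)/N\ge1-\varepsilon$. □

**Claim 2** *A policy $\sigma^*$ that maximizes $\tilde R$ exactly is computable in polytime.*

**Proof.** Whatever the policy, $y_W$ belongs to $Y_{|W|}$, where
$$Y_1=\{\langle s_c\rangle: c\in C\},\qquad Y_{j+1}=\{\langle yM_{a,c}\rangle: y\in Y_j,\ a\in A,\ c\in C\}.$$
Choose a positive integer $L$, at most the size of $G$, such that all nonzero values of $s$ and $\rho$ are at least $2^{-L}$. By (2) and induction, a vector of $Y_j$ is supported on one color, has coordinate sum at most 1, and has all its nonzero coordinates at least $2^{-Lj}$. Each interval $[2^e,2^{e+1})$ contains $N$ rounded numbers, so
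$$|Y_j|\le|C|\,\bigl(N(Lj+1)+1\bigr)^m .$$
Hence $Y_1,\dots,Y_{k+1}$ can be listed in polytime.

Now apply backward dynamic programming. Put $f_{k+1}(y)=y(T)$ on $Y_{k+1}$. For $j=k,\dots,1$ and $y\in Y_j$ compute
$$f_j(y)=y(T)+\max_{a\in A}\sum_{c\in C}f_{j+1}\bigl(\langle yM_{a,c}\rangle\bigr), \tag{4}$$
and store the first maximizing action $a_j(y)$. By induction, $f_j(y)$ is an integer multiple of $2^{-L(k+1)}/N$ and lies between $0$ and $y(V)\le1$. So all these numbers have polynomial length.

Define $\sigma^*(W)=a_{|W|}(y_W)$ for $|W|\le k$. Here $y_W$ is computed by (3), using the actions of $\sigma^*$ on the proper prefixes of $W$. On longer words take any fixed action.

For any policy, consider the part of the sum in (3) contributed by $W$ and its extensions. Backward induction with (4) shows that it is at most $f_{|W|}(y_W)$, with equality for $\sigma^*$. Therefore
$$\tilde R(\sigma)\le\sum_{c\in C} f_1(\langle s_c\rangle)=\tilde R(\sigma^*)$$
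for every $\sigma$. □

The two claims give
$$R_k(\sigma^*)\ge\tilde R(\sigma^*)\ge\tilde R(\sigma)\ge(1-\varepsilon)R_k(\sigma).\qquad■$$

### 3.4 Proof of Theorem 1.

The *Partition Problem* asks whether positive integers $z_1,\dots,z_n$, written in binary, can be split into two groups with equal sums. It is NP-complete [Kar72]. Doubling the numbers, we may assume that $Z=\sum_i z_i$ is even. Put
$$K=Z^3,\qquad p_i=z_i/K .$$

**Construction of the graph.** A fair bit is drawn and hidden, and the policy has $n$ guesses. If the $i$th guess is right, the policy wins with probability $p_i$. Unless it wins, it passes to the next guess. Formally:

- The actions are $0$ and $1$.
- The vertices are a starting vertex $s$ of color $0$, the pairs $(i,b)$ of color $i$ for $1\le i\le n+1$ and $b\in\{0,1\}$, and a target $t$ with a color of its own.
- From $s$, either action leads to $(1,0)$ or $(1,1)$, each with probability $1/2$.
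- From $(i,b)$ with $i\le n$, action $b$ leads to $t$ with probability $p_i$, and otherwise to $(i+1,b)$. Action $1-b$ always leads to $(i+1,b)$.
- The vertices $t$ and $(n+1,b)$ are absorbing.

This graph has multiplicity 2 and is constructed in polytime. Take $T=\{t\}$ and $k=n+1$.

Until $t$ is reached, the observed colors are $0,1,2,\dots$. So a policy $\sigma$ matters only through its guesses $d_i=\sigma(0\,1\dots i)$, $1\le i\le n$, and every sequence of guesses is possible. The guesses split the numbers into two groups, with sums $Z_b=\sum_{i:\,d_i=b}z_i$. Let $B=KZ-\sum_{i<j}z_iz_j$, an integer that does not depend on $\sigma$.

**Claim 3** *For every policy, $\lfloor 2K^2R_k(\sigma)\rfloor=B+Z_0Z_1$.*

**Proof.** Given the hidden bit $b$, the policy wins with probability $1-\prod_{i:\,d_i=b}(1-p_i)$. This is the probability of a union of independent events with probabilities $p_i$. By the Bonferroni inequalities, it lies between the inclusion–exclusion sum cut off after the pairs and the same sum cut off after the triples. Adding the cases $b=0$ and $b=1$, we get
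$$2R_k(\sigma)=\sum_ip_i-\sum_{i<j,\ d_i=d_j}p_ip_j+\eta,$$
where
$$0\le\eta\le\sum_{i<j<l}p_ip_jp_l<\Bigl(\frac ZK\Bigr)^3=\frac1{K^2}.$$
Multiply by $K^2$ and use $\sum_{i<j,\ d_i=d_j}z_iz_j=\sum_{i<j}z_iz_j-Z_0Z_1$. □

We have $Z_0Z_1\le Z^2/4$, with equality exactly when $Z_0=Z_1$. Since $Z^2/4$ is an integer, Claim 3 gives
$$R_k(\sigma)\ge\frac{B+Z^2/4}{2K^2}\iff Z_0=Z_1 .$$
This proves the second assertion of the theorem. It also shows that if a partition exists, then the guesses of every optimal policy form one. So Partition is decided by asking an optimal universal strategy for $d_1,\dots,d_n$ and testing whether $Z_0=Z_1$. ■
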